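# The Optimal Wall-Clock Time of Device Scheduling for Federated Averaging over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Device schedulers for wireless federated learning are usually designed by minimizing an upper bound on the error of FedAvg. This leaves open how fast a scheduler could be. We answer that question for smooth non-convex losses and non-i.i.d. data. For arbitrary independent fading laws and power budgets, an explicit allocation problem gives the least wall-clock time needed to reach a given accuracy, up to universal constants in time and accuracy. The lower bound covers every rule that selects at most half of the devices per round and takes a nonnegative, stable combination of their updates. It holds even if the rule knows the losses, the gradient noise and all future channels. It is matched by a scheduler that never looks at the data. The main tool is an online sampler that preserves prescribed time-varying participation probabilities exactly while making their sampling errors cancel across rounds. At unchanged expected airtime and power, it improves the heterogeneity term from $T^{-1/2}$ to $T^{-2/3}$, and we show that its sampling penalty is tight for every probability schedule.

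## I. Introduction

In wireless federated learning (FL), an aggregator decides in each round which devices upload their updates. Favoring good channels shortens the rounds, but neglecting a device distorts the model. The usual design method is to derive a convergence bound for FedAvg [2] and to minimize it together with the communication time.

Perazzone, Wang, Ji and Chan [1] develop this method for arbitrary participation probabilities $q_n^t$. They weight updates by $1/q_n^t$, state a bound in which data heterogeneity does not amplify the sampling error, and minimize the resulting penalty $\sum_n 1/q_n^t$ by Lyapunov optimization [3]. Their guarantee concerns this proxy. It does not say whether other selection rules, other weights, or knowledge of the gradients would shorten training. Moreover, the stated bound is false, as a two-device example in Section IV shows.

In this paper, we determine the training time itself. Our contributions are the following.

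1. We construct an online sampler that realizes any schedule $q_n^t\le 1/2$ exactly and cancels its errors over time (Theorem 1). It restores the bound stated in [1], up to constants, whenever the average of $(q_n^t)^{-2}$ is $O(N)$.
2. We show that no dependence across rounds improves on its sampling penalty, for any schedule (Theorem 2).
3. As our main result, we characterize the optimal wall-clock time over all partial-participation schedulers, including clairvoyant ones with arbitrary nonnegative weights (Theorem 3). The characterization has no logarithmic gaps.
4. We show that long training runs attain this time without knowledge of the channel statistics (Theorem 4).

Section II reviews earlier work and Section III defines the algorithm. Section IV treats prescribed probabilities and Section V treats wall-clock time. Full proofs are in the Appendix.

## II. Related Works

With independently sampled rounds, standard analyses of FedAvg place heterogeneity in the $T^{-1/2}$ term [4], [5]. Wall-clock designs optimize bounds of this type over the sampling probabilities [6], [7]. Other rules select by loss or gradient information [8]–[10]. None of these works bounds the wall-clock time of all competing schedulers from below.

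Random reshuffling attains a $T^{-2/3}$ term [11], and regularized and cyclic participation carry the idea to FL [12], [13]. Those gains rely on all devices receiving equal weight in each period. FedAU [14] corrects unequal participation by changing the weights. Our sampler keeps both the weights and the probabilities, which may be revealed one round at a time.

The closest lower bounds are those of Cha, Lee and Yun [15], for arbitrary permutations in the strongly convex and Polyak–Łojasiewicz settings, and of Drori and Shamir [16], for non-convex SGD. We borrow the use of mutually orthogonal noise vectors from [16]. Time and cost models for broader classes of algorithms appear in [17], [18], without fading or power control.

Favoring an under-served arm goes back to Efron's biased coin [19], and cancellation against an oblivious input is the subject of online vector balancing [20]. Sorting parallel copies of a Markov chain is also used in array-RQMC [21]. Our treatment of unknown channels uses the rank rule of Bonald [22].

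## III. Problem Formulation

There are $N\ge2$ devices, and the objective is $f=\frac1N\sum_n f_n$ with $f(x_0)-\inf f\le\Delta$. We seek a point with $\|\nabla f\|\le\varepsilon$. The dimension is unrestricted.

> **Algorithm 1: FedAvg with a general scheduler.** For $t=0,\dots,T-1$:
> 1. The scheduler chooses a set $S_t$, steps $v_n^t\ge0$ that vanish outside $S_t$, and a local rate $0<\gamma\le 1/(8LK)$.
> 2. Each device in $S_t$ starts from $y^n_{t,0}=x_t$ and takes $K$ steps $y^n_{t,i+1}=y^n_{t,i}-\gamma g_n(y^n_{t,i})$. It uploads $G_n^t=(x_t-y^n_{t,K})/(\gamma K)$.
> 3. The aggregator sets $x_{t+1}=x_t-\sum_n v_n^tG_n^t$.

Here $g_n$ is a stochastic gradient and $L$ is the smoothness constant. Let $I_n^t$ indicate that $n\in S_t$, and put $V_t=\sum_nv_n^t$. We often write $v_n^t=\eta w_n^t/N$ and $\bar w_t=\frac1N\sum_nw_n^t$. The algorithm of [1] is the case

$$\eta=\gamma K,\qquad w_n^t=I_n^t/q_n^t,\qquad \Pr(I_n^t=1)=q_n^t. \tag{1}$$

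Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. Subscripted constants are fixed.

## IV. Convergence Analysis

We use the assumptions of [1], writing $\zeta$ for the heterogeneity parameter.

**Assumption 1 (Smoothness).** Each $\nabla f_n$ is $L$-Lipschitz.

**Assumption 2 (Unbiased gradients).** Each query uses a fresh independent sample, and $\mathbb E g_n(y)=\nabla f_n(y)$.

**Assumption 3 (Bounded noise).** $\mathbb E\|g_n(y)-\nabla f_n(y)\|^2\le\nu^2$.

**Assumption 4 (Bounded divergence).** $\|\nabla f_n(y)-\nabla f(y)\|\le\zeta$ for all $n,y$.

Put $\sigma^2=\zeta^2+\nu^2/K$. When there is no noise and $x_0$ is a minimizer, [1, Theorem 1] bounds the average squared gradient by $O(\eta^2L^2\zeta^2)$. However, take $f_{1,2}(x)=Lx^2/2\pm\zeta x$ and $K=1$, and draw one device uniformly and independently in each round. Then

$$\mathbb E|f'(x_t)|^2\to\frac{\eta L\zeta^2}{2-\eta L},$$

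which contradicts that bound for small $\eta$. The proof in [1] increases the coefficients of inner products that can be negative.

The error in this example accumulates because the rounds are independent. The following sampler removes that independence and keeps the probabilities.

> **Algorithm 2: Ledger sampler.** Fix an integer $H\ge1$ and let $M=2H$. Cut time into blocks whose lengths are i.i.d. uniform on $\{H,\dots,2H-1\}$. For each device, keep $M$ scalar *ledgers*, reset to zero when a block starts. Independently for each device, given the current probability $q\le1/2$:
> 1. Draw $M$ independent coins, each equal to 1 with probability $2q$.
> 2. If $q\ge1/M$, sort the ledgers, breaking ties uniformly. Let $I^{(i)}$ indicate that ledger $i$ is in the lower half and coin $i$ equals 1. Add $I^{(i)}/q-1$ to ledger $i$. The device participates if $I^{(1)}=1$.
> 3. If $q<1/M$, leave the ledgers unchanged. The device participates if coin 1 and an extra fair coin both equal 1.

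The ledgers are exchangeable, so ledger 1 is in the lower half with probability $1/2$. The device therefore participates with probability exactly $q$.

All our results are expressed through the penalty

$$\phi(k)=\frac{\nu^2}{Kk}+\frac{\zeta^2}{k(1+k)},\qquad\phi(0)=\infty. \tag{2}$$

It is convex and decreasing, and $\phi(k/2)\le4\phi(k)$. Its argument counts a device's uploads while the model takes a total step of $1/L$.

In this section the error is

$$\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\big[(1+\bar w_t)\|\nabla f(x_t)\|^2\big].$$

This dominates the usual average and equals twice that average for independent rounds.

**Theorem 1.** *There is a universal $c_0>0$ with the following property. Let $q_n^t\in[q_{\min},1/2]$ be any schedule, revealed online. Suppose that $\eta L\le c_0\min\{1,Nq_{\min}\}$ and $T\ge1/(\eta L)$. Then (1), sampled by Algorithm 2 with $H=\lfloor c_0/(\eta L)\rfloor$, satisfies*

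$$\mathcal E_T\le C\left[\frac{\Delta}{\eta T}+\eta^2L^2\sigma^2+\frac1{TN^2}\sum_{t<T}\sum_n\phi\Big(\frac{q_n^t}{\eta L}\Big)\right]. \tag{3}$$

*Proof.* See Appendix A. ∎

By conditioning, the theorem also covers random schedules that are independent of the sampler and the gradient noise. The scheduler of [1] has this independence, because its virtual queues record expected rather than realized power. Probabilities above $1/2$ can be lowered to $1/2$, which changes their penalties by at most a factor of four.

The first two terms of (3) already appear in the bound for full participation. The third cannot be improved.

**Theorem 2.** *Let $N$ exceed a universal constant. Consider (1) with any schedule satisfying $\frac{\eta L}N\sum_n1/q_n^t\le1$ for all $t$, and let $T\ge T_1:=\lceil1/(\eta L)\rceil$. Suppose that the indicators are independent of the gradient noise and independent within each round, with arbitrary dependence across rounds. On a fixed quadratic instance started at its minimizer,*

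$$\mathcal E_T\ge\frac c{TN^2}\sum_{t<T-T_1}\sum_n\phi\Big(\frac{q_n^t}{\eta L}\Big)-\frac{C\eta^2L^2\zeta^2}N .$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *Let $Q_j$ be the average of $(q_n^t)^{-j}$ over $n$ and $t$. In the setting of Theorem 1,*

$$\mathcal E_T\le C\left[\frac\Delta{\eta T}+\frac{\eta L\nu^2Q_1}{KN}+\eta^2L^2\Big(\sigma^2+\frac{\zeta^2Q_2}N\Big)\right].$$

*Proof.* Use $k(1+k)\ge k^2$ in (2). ∎

For $\nu=0$, taking $\eta$ of order $T^{-1/3}$ gives the rate $T^{-2/3}$. When $Q_2=O(N)$, the corollary is the bound stated in [1], up to constants. For uniform probabilities this means at least of order $\sqrt N$ devices per round, and Theorem 2 shows that this threshold is sharp for $\mathcal E_T$.

## V. Time-Optimal Scheduling Policy

We now drop restriction (1) and optimize over selections, weights and powers.

### A. Communication Model

As in [1], uploads share the channel by time division. Round $t$ lasts

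$$\tau_0+\sum_nI_n^t\,\tau(|h_n^t|^2,P_n^t),\qquad\tau(g,P)=\frac{\ell}{B\log_2(1+gP/N_0)}.$$

Here $\tau_0>0$ is the computation time, $\ell$ the model size, $B$ the bandwidth and $N_0$ the noise power. The gains $|h_n^t|^2$ are i.i.d. over rounds, and independent across devices and of the gradient noise. Each device has its own gain law, which is arbitrary but not concentrated at zero.

A scheduler with horizon $T$ is **admissible** if

$$|S_t|\le\lceil N/2\rceil,\qquad V_t\le1/L,\qquad P_n^t\le P_{\max},\qquad\frac1T\sum_{t<T}\mathbb E[I_n^tP_n^t]\le\bar P_n,$$

where the power limits are positive. The first condition expresses partial participation. The second is the usual stability range. It holds for every convex combination of local models and under the step-size condition of [1].

We place no restriction on information. The scheduler may know the losses, all gradient noise and all future channels. It **succeeds** if, with probability at least $1/2$, the convex hull of its iterates contains a point with $\|\nabla f\|\le\varepsilon$.

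### B. Problem Formulation

A *one-round rule* for device $n$ chooses $I\in\{0,1\}$ and $P\le P_{\max}$ as a randomized function of the gain, subject to $\mathbb E[IP]\le\bar P_n$. Let $\Lambda_n(p)$ be the infimum of the expected airtime over such rules with $\Pr(I=1)=p$. Mixing and thinning rules shows that $\Lambda_n$ is convex and nondecreasing, with $\Lambda_n(0)=0$. It is finite for small $p$.

Let $\mathcal K(\varepsilon)$ be the set of $k\in[0,\infty)^N$ for which some set $A$ of ignored devices satisfies

$$|A|\le\frac{N\varepsilon}\zeta,\qquad\frac1{N^2}\sum_{n\notin A}\phi(k_n)\le\varepsilon^2. \tag{4}$$

The least time in which such upload counts can be delivered is

$$\Gamma(\varepsilon)=\inf\Big\{H\tau_0+H\sum_n\Lambda_n(k_n/H):\ k\in\mathcal K(\varepsilon),\ H\ge\max\{1,\|k\|_\infty\}\Big\}. \tag{5}$$

### C. The Scheduler

The idea is to let the channel supply the first coin of the ledger sampler. A device then uploads only when its channel is favorable and its ledger is low.

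> **Algorithm 3: Ledger scheduler.** Given $\varepsilon'$, take $(k,A,H)$ within a constant factor of $\Gamma(\varepsilon')$, with $H$ an integer. Set $p_n=k_n/H$, $q_n=p_n/2$, $\eta=c_0/(LH)$ and $\gamma K=\min\{\eta,\varepsilon'/(L\sigma)\}$.
> 1. At each block start, split the devices uniformly into halves of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. The halves are on duty in alternate rounds, and a fair coin decides which goes first.
> 2. Each device $n\notin A$ runs Algorithm 2 with probability $q_n$ during its duty rounds. Coin 1 and the power come from a near-optimal one-round rule for $\Lambda_n(p_n)$. The weight is $w_n^t=2I_n^t/q_n$.
> 3. If the devices with $k_n<1$ would contribute more than $8H$ to $\bar w_t$, cancel their uploads in that round. Update the ledgers as though nothing had been cancelled.

Rounding $H$ up to an integer at most doubles the objective in (5), since $H\Lambda_n(k_n/H)$ is nonincreasing in $H$.

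### D. Optimality Guarantees

**Theorem 3.** *Let $\varepsilon\le c\min\{\zeta,\sqrt{L\Delta}\}$. For all gain laws, power limits and computation times, the following hold.*

*(a) There is an instance satisfying Assumptions 1–4 on which every successful admissible scheduler takes expected time at least*

$$c\,\frac{L\Delta}{\varepsilon^2}\,\Gamma(C\varepsilon).$$

*(b) Algorithm 3 with $\varepsilon'=c\varepsilon$ is admissible. On every instance it achieves $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\varepsilon^2/2$, and hence succeeds, in expected time at most*

$$C\,\frac{L\Delta}{\varepsilon^2}\,\Gamma(c\varepsilon).$$

*Proof.* See Appendices C and D. ∎

Thus, in the worst case, gradient information and channel prediction improve only the constants. When $C\varepsilon<\zeta/N$, no device can be ignored, and scaling $(k,H)$ shows that the two bounds are within a universal factor at the same accuracy.

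**Corollary 2.** *Suppose that the channels are static and the average power limits do not bind, so that $\Lambda_n(p)=p\tau_n$.*

*(i) If all $\tau_n$ equal $\tau_1$ and $\varepsilon\le\zeta/2$, then*

$$\Gamma(\varepsilon)\asymp\tau_0+\Big(\tau_1+\frac{\tau_0}N\Big)m^*,\qquad m^*=\frac{\nu^2}{K\varepsilon^2}+\min\Big\{\frac{\zeta^2}{\varepsilon^2},\frac{\zeta\sqrt N}\varepsilon\Big\}.$$

*(ii) If $\varepsilon<\zeta/N$ and $\tau_0\le\min_{n\ge1}\tau_n$, then*

$$\Gamma(\varepsilon)\asymp\frac{\nu^2}{K\varepsilon^2}\Big(\frac1N\sum_{n=1}^N\tau_n^{1/2}\Big)^2+\frac{\zeta\sqrt N}\varepsilon\Big(\frac1N\sum_{n=1}^N\tau_n^{2/3}\Big)^{3/2}.$$

*Proof.* In (i), convexity lets us give equal counts to the retained devices, which number at least $N/2$. Solving (4) gives $Nk_n\asymp m^*$.

In (ii), $A$ is empty and (4) forces $k_n>1/2$. Hence $k_n(1+k_n)\asymp k_n^2$, and the term $H\tau_0$ is dominated by the airtime. By Hölder's inequality, the two parts of (4) are met most cheaply by $k_n\propto\tau_n^{-1/2}$ and $k_n\propto\tau_n^{-1/3}$. Twice the sum of these allocations satisfies (4). ∎

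Part (i) bears on the observation in [1] that the best number of devices per round grows with the computation time. With an average of $m\le\min\{N,m^*\}$ uploads per round, the objective in (5) has order $m^*(\tau_1+\tau_0/m)$. It stops improving at $m\asymp\min\{N,m^*,1+\tau_0/\tau_1\}$.

### E. Unknown Channel Statistics

**Theorem 4.** *In the setting of Theorem 3, suppose that the gains have continuous distribution functions, and fix all parameters except $\Delta$. There is a scheduler that observes the gains causally, does not know their laws, and fixes its horizon after an initial listening period. For all large $\Delta$, it is admissible given that period and has the accuracy of Theorem 3(b). Its running time $\mathcal T$ satisfies*

$$\mathbb E[\mathcal T\,\mathbf 1_F]\le C\frac{L\Delta}{\varepsilon^2}\Gamma(c\varepsilon)$$

*for an event $F$ whose probability tends to one as $\Delta\to\infty$.*

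*Proof.* See Appendix E. ∎

## VI. Conclusion

The penalty (2) is the price of partial participation in FedAvg, both for a prescribed probability schedule and for the best scheduler over a fading uplink. Channel information and scalar ledgers suffice to attain it.

Our converse concerns Algorithm 1 in unrestricted dimension. Full participation, stored gradient vectors and low-dimensional structure fall outside it and can give faster training. We have not optimized the constants, and channels with memory are not covered.

## Appendix

Write $\mathbb E_t$ for expectation given everything before round $t$. Splitting an adapted sequence $\beta_t$ into its predictable and martingale parts gives, for $j\le2H$,

$$\mathbb E\Big(\sum_{t<j}\beta_t\Big)^2\le\sum_{t<j}\mathbb E\big[4H(\mathbb E_t\beta_t)^2+2\,\mathbb E_t\beta_t^2\big]. \tag{6}$$

To analyze a block, we number its rounds from zero and continue it virtually for $M=2H$ rounds. Its actual length $H'$ is independent of this continuation. Local iterates are defined for all devices, whether selected or not. Put $D_n^j=\sum_{t<j}(w_n^t-1)$.

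### A. Proof of Theorem 1

**Lemma 1.** *Under Algorithm 2 and (1), the processes $D_n$ are independent and centered, and*

$$\sum_{j<M}\mathbb E(D_n^j)^2\le20\sum_{t<M}\frac1{q_n^t}\min\Big\{\frac1{q_n^t},M\Big\}.$$

*Proof.* Independence and centering are immediate. Fix a device, with ledgers $X_1,\dots,X_M$ and ledger mean $\bar X$. Call a round *active* if $q\ge1/M$.

In an active round, the increment $Y_i$ of ledger $i$ has conditional mean $s_i=1$ in the lower half and $s_i=-1$ in the upper half. Its conditional second moment is at most $2/q$. Unconditionally, $\mathbb EY_i^2\le1/q$ and $\mathbb E|Y_i|^3\le q^{-2}$.

Let $\mu$ be a median of the ledgers. Since $\sum_is_i=0$ and $\big|x|x|-\mu|\mu|\big|\ge(x-\mu)^2/2$,

$$\sum_is_iX_i|X_i|=-\sum_i\big|X_i|X_i|-\mu|\mu|\big|\le-\frac12\sum_i(X_i-\bar X)^2.$$

Taylor's formula gives $|x+y|^3\le|x|^3+3x|x|y+3|x|y^2+|y|^3$. Using exchangeability and $6|x|/q\le x^2/2+18q^{-2}$, we obtain

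$$\mathbb EX_1^2\le\mathbb E|X_1|^3-\mathbb E|X_1+Y_1|^3+\tfrac32\mathbb E\bar X^2+19q^{-2}.$$

The mean $\bar X$ is a martingale whose increments have variance at most $1/(Mq)$. The cubic terms telescope. Hence the sum of $\mathbb EX_1^2$ over active rounds is at most

$$\sum_{\rm active}\Big(\frac3{2q}+\frac{19}{q^2}\Big)\le20\sum_{\rm active}q^{-2}.$$

Since $\sum_is_iX_i\le0$, an active round increases $\mathbb EX_1^2$ by at most $1/q\le M$. In an inactive round we therefore have $\mathbb EX_1^2\le M^2\le M/q$.

Finally, $D_n^j-X_1$ is centered and independent of the ledgers, with variance at most $\sum_{\rm inactive}1/q$. Adding the three contributions proves the lemma. ∎

**Lemma 2.** *Let $\gamma K\le\eta$ and $\eta LH\le c_0$, where $c_0\le1/12$ is a sufficiently small universal constant. Suppose that a block's weights are independent of earlier blocks and of the gradient noise, and that*

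$$\mathbb E\bar w_t\ge1/4,\qquad\mathbb E_t\bar w_t\le4,\qquad\mathbb E_t\bar w_t^2\le48H.$$

*Define*

$$\Omega=\sup_z\frac1H\sum_{j<M}\mathbb E\Big\|\frac1N\sum_nD_n^jz_n\Big\|^2,\qquad\Sigma=\frac{\nu^2}{KN^2}\sum_{t<M}\sum_n\mathbb E(w_n^t)^2,$$

*where the supremum is over $\sum_nz_n=0$ and $\|z_n\|\le\zeta$. Let $\mathcal B=(\gamma KL\sigma)^2+(\Omega+\Sigma)/H^2$. Conditionally on the earlier blocks,*

$$\mathbb E\sum_{t<H'}\|\nabla f(x_t)\|^2\le\frac{C_1}\eta\,\mathbb E[f(x_0)-f(x_{H'})]+CH\mathcal B.$$

*Proof.* Put $g=\nabla f(x_0)$ and $z_n=\nabla f_n(x_0)-g$. Write $G_n^t=g+z_n+\xi_n^t+r_n^t$, where $\xi_n^t$ averages the $K$ noise terms and

$$r_n^t=\frac1K\sum_{i<K}\big[\nabla f_n(y^n_{t,i})-\nabla f_n(x_0)\big].$$

By Minkowski's inequality, $e=\max_i(\mathbb E_t\|y^n_{t,i}-x_t\|^2)^{1/2}$ satisfies $e\le\gamma K(\|\nabla f_n(x_t)\|+\nu/\sqrt K+Le)$. As $\gamma KL\le1/8$, it follows that

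$$\mathbb E_t\|r_n^t\|^2\le CL^2\|x_t-x_0\|^2+C(\gamma KL)^2(\sigma^2+\|g\|^2). \tag{7}$$

Now $x_j-x_0=-\eta(W_jg+U_j+R_j)$, where $W_j=\sum_{t<j}\bar w_t$ and

$$U_j=\frac1N\sum_nD_n^jz_n+\frac1N\sum_{t<j}\sum_nw_n^t\xi_n^t,\qquad R_j=\frac1N\sum_{t<j}\sum_nw_n^tr_n^t.$$

Orthogonality of martingale differences gives $\frac1H\sum_{j<M}\mathbb E\|U_j\|^2\le2\Omega+4\Sigma$. Inequality (6) gives $\mathbb EW_j^2\le CH^2$.

Let $\mathcal X=\frac1H\sum_{j<M}\mathbb E\|x_j-x_0\|^2$, which is finite. Given the past, $w^t$ and $r^t$ are independent. Applying (6) to $\beta_t=\frac1N\sum_nw_n^t\|r_n^t\|$ and using (7),

$$\mathbb E\|R_j\|^2\le CH^2\big[L^2\mathcal X+(\gamma KL)^2(\sigma^2+\|g\|^2)\big].$$

Thus $\mathcal X\le C\eta^2H^2(\|g\|^2+\mathcal B+L^2\mathcal X)$. For small $c_0$, the last term can be absorbed, which yields

$$\mathcal X\le C\eta^2H^2(\|g\|^2+\mathcal B),\qquad\mathbb E\|R_j\|^2\le CH^2(c_0^2\|g\|^2+\mathcal B).$$

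Because $H'$ is independent and uniform on $H$ values, we have $\mathbb E\|U_{H'}\|^2\le4H^2\mathcal B$ and $\mathbb E\|x_{H'}-x_0\|^2\le\mathcal X$. Also $\mathbb EW_{H'}\ge H/4$. By smoothness,

$$\begin{aligned}\frac{\mathbb E[f(x_{H'})-f(x_0)]}{\eta H}&\le-\tfrac14\|g\|^2+C\|g\|\big(c_0\|g\|+\sqrt{\mathcal B}\big)+Cc_0(\|g\|^2+\mathcal B)\\&\le-\tfrac18\|g\|^2+C\mathcal B.\end{aligned}$$

Combine this with $\sum_{t<M}\mathbb E\|\nabla f(x_t)\|^2\le4H\|g\|^2+2HL^2\mathcal X\le CH(\|g\|^2+\mathcal B)$. ∎

We now prove Theorem 1. Under Algorithm 2,

$$\mathbb E\bar w_t=1,\qquad \mathbb E_t\bar w_t\le2,\qquad \mathbb E_t\bar w_t^2\le4+\frac2{Nq_{\min}}\le8H.$$

By Lemma 1 and $H\asymp1/(\eta L)$,

$$\frac{\Omega+\Sigma}H\le\frac C{N^2}\sum_{t<M}\sum_n\phi\Big(\frac{q_n^t}{\eta L}\Big).$$

Extend the schedule beyond $T$ by $q_n^t=1/2$, and sum Lemma 2 over the blocks starting before $T$. The function values telescope to at most $\Delta$. Each round lies in at most two windows of length $M$. There are at most $2H\le2T$ added rounds, and each has the smallest possible penalty. Since $\mathbb E_t[1+\bar w_t]\le3$, (3) follows. ∎

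### B. Proof of Theorem 2

On $\mathbb R^{N+1}$, with basis $e_0,\dots,e_N$, take

$$f_n(x)=\frac L2\|x\|^2-\zeta\Big\langle e_n-\frac1N\sum_{i=1}^Ne_i,\,x\Big\rangle,\qquad x_0=0,$$

with noise $\pm\nu e_0$. Let $a=1-(1-\gamma L)^K\in[\eta L/2,\eta L]$. Put $b_n=aw_n^t$ and $\bar b=a\bar w_t$, so that $\bar b\le1$ by hypothesis.

Write $\nabla f(x_t)=(o,\zeta d_1/N,\dots,\zeta d_N/N)$. One round gives

$$d_n'=d_n-\bar b(1+d_n)+b_n,\qquad\mathbb Eo'^2\ge\mathbb Eo^2-2\mathbb E[\bar bo^2]+\frac{\eta^2L^2\nu^2}{4KN^2}\sum_n\frac1{q_n^t}.$$

Let $\psi(y)=\min\{y^2,|y|\}$ and $\Psi(d)=\int_0^d\psi$. We treat the two parts of the update of $d_n$ in turn.

The move $d\mapsto d-\bar b(1+d)$ stays within absolute value $|d|+\bar b$. It therefore lowers $\Psi$ by at most

$$\bar b(1+|d|)\,\psi(|d|+\bar b)\le2\bar b(|d|+\bar b)^2\le4\bar bd^2+4\bar b^3.$$

The jump by $b_n$ raises $\Psi$ by at least $\min\{b_n^2,b_n^3\}/32$, since half of any interval of length $b_n$ is at distance at least $b_n/4$ from zero.

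Expanding the cube and using independence within the round gives $\mathbb E\bar b^3\le C(a^3+N^{-3}\sum_n\mathbb Eb_n^3)$. Since $b_n\le N$, we have $b_n^3\le N\min\{b_n^2,b_n^3\}$. For large $N$, the second part of this bound is therefore absorbed by the gain from the jumps. Moreover,

$$\mathbb E\min\{b_n^2,b_n^3\}=a\min\{a/q_n^t,(a/q_n^t)^2\}.$$

Consequently the potential $Z_t=o^2+\zeta^2N^{-2}\sum_n\Psi(d_n)$ satisfies

$$\mathbb E[Z_{t+1}-Z_t]\ge\frac{ca}{N^2}\sum_n\phi\Big(\frac{q_n^t}{\eta L}\Big)-4a\,\mathbb E\big[\bar w_t\|\nabla f(x_t)\|^2\big]-\frac{Ca^3\zeta^2}N.$$

We also have $Z_0=0$ and $Z_t\le\|\nabla f(x_t)\|^2$. Sum over $t<T'$ and average over $T'\in\{T-T_1,\dots,T-1\}$. The average of $\mathbb EZ_{T'}$ is at most $T\mathcal E_T/T_1\le2aT\mathcal E_T$. Dividing by $aT$ completes the proof. ∎

### C. Proof of Theorem 3(a)

The hard instance is a long slope with periodic barriers. The model can cross a barrier only while the devices' contributions stay balanced, and keeping them balanced costs uploads.

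**Lemma 3.** *There is an integer $J\ge\max\{1,cL\Delta/\varepsilon^2\}$ with the following property. Fix a partition of the devices into groups and a number $T_{\max}$. On some instance, every successful admissible scheduler with $T\le T_{\max}$ has $T\ge J$ and*

$$\frac1{N^2}\sum_{\mathcal G:\,|\mathcal G|\ge C_2N\varepsilon/\zeta}|\mathcal G|\,\phi\Big(\frac{\bar k_{\mathcal G}}{J|\mathcal G|}\Big)\le C\varepsilon^2, \tag{8}$$

*where $\bar k_{\mathcal G}$ is the expected total number of uploads from group $\mathcal G$.*

*Proof.* **Step 1: the instance.** By rescaling, assume $L=1$ and $\varepsilon=\delta/2$, where $\delta\le1/180$ is a small universal constant.

Fix a smooth nondecreasing $\chi$ that equals 0 on $[0,1]$ and 1 on $[4,\infty)$. Let $s^*=2\pi J+1$. Choose $\rho$ with $\rho(s)=s$ for $s\le s^*$, and with $0\le\rho'\le1$, $|\rho''|\le1$ and $\rho\le s^*+1$ everywhere. For $x=(s,u)$ and $x_0=0$, set

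$$f(s,u)=\tfrac14\|u\|^2+\delta\big[-\rho(s)+44\sin(s)\,\chi(\|u\|^2)\big],\qquad f_n=f-\langle z_n,u\rangle.$$

The vector $u$ has one coordinate per device, one per group, and many noise coordinates. Let $y_n$ be the sum of the basis vectors of device $n$ and of its group, let $\bar y$ be the mean of the $y_n$, and put $z_n=\frac\zeta2(y_n-\bar y)$. Then $\sum_nz_n=0$ and $\|z_n\|\le\zeta$.

The gradient noise is $\pm\nu$ times a uniformly chosen noise basis vector. With enough noise coordinates, all of the at most $T_{\max}NK$ draws use distinct coordinates with probability at least $3/4$.

The bracket in $f$ has Hessian bounded independently of the dimension. For small $\delta$, therefore:

- $f$ is 1-smooth and $|\partial_sf|\le1/4$;
- $\nabla_uf=\kappa(s,u)\,u$ with $\kappa\in[1/4,1]$;
- $f(0)-\inf f\le\delta(s^*+45)$, which permits $J\ge\max\{1,c\Delta\}$.

On $\{s\le s^*\}$ we have $\|\nabla f\|\ge\delta>\varepsilon$. Indeed, $\partial_sf=-\delta$ if $\|u\|\le1$, and $\|\nabla_uf\|\ge1/4$ otherwise. Hence, with probability at least $1/4$, a successful scheduler reaches $s>s^*$ and all noise coordinates are distinct. Steps 2–6 are deterministic statements about such a run.

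**Step 2: the dynamics of $u$.** Unroll the local steps. Every product of at most $K$ factors $1-\gamma\kappa$ lies in $[7/8,1]$, so

$$u_{t+1}=(1-\kappa_tV_t)u_t+\sum_n\tilde v_n^tz_n+\text{noise}, \tag{9}$$

with $\kappa_t\in[1/5,1]$ and $\tilde v_n^t\in[\frac78v_n^t,v_n^t]$. Each upload contributes noise of squared norm at least $(\tilde v_n^t)^2\nu^2/K$, in coordinates used by no other upload.

Write the device coordinates of $u_t$ as $\zeta d^t/2$. Then

$$d_n^{t+1}=(1-\kappa_tV_t)d_n^t+\tilde v_n^t-\frac1N\sum_i\tilde v_i^t. \tag{10}$$

Call round $t$ *good* if $\|u_t\|\le16$ and *bad* otherwise. In a good round, $\|d^t\|\le r:=32/\zeta$. The *mass* of a set of rounds is the sum of their $V_t$.

**Step 3: bad rounds move backward.** In a bad round, the $u$-part of device $n$'s $i$th local point is $\alpha_iu_t+\lambda_iz_n$ plus orthogonal noise. Here $\alpha_i\in[7/8,1]$ and $\lambda_i\in[\frac78\gamma i,\gamma i]$. If its norm is below 2, then

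$$\gamma i\|z_n\|/\|u_t\|\in[3/4,\,9/7].$$

Such indices lie in $[i_0,2i_0)$, where $i_0\ge1$ is the first of them. Thus $\chi=1$ at no fewer than half of the $K$ query points.

Each round changes $s$ by at most $1/4$. For each $j=1,\dots,J$, there is therefore an interval of rounds with $|s_t-2\pi j|\le1/2$ over which $s$ increases by at least $3/4$. These intervals are disjoint, so $T\ge J$.

Fix one interval. All its query points have $\cos s\ge1/2$. A good round increases $s$ by at most $\delta V_t$, while a bad round decreases it by at least $10\delta V_t$. Hence

$$\sum_{\rm good}V_t\ge135+10\sum_{\rm bad}V_t. \tag{11}$$

Let $k_n$ and $k_{\mathcal G}$ count the uploads in this interval.

**Step 4: large steps do not help.** Let $t<t'$ be consecutive good rounds, and let $W$ be the mass strictly between them. At least $N/3$ devices lie outside $S_t$. Let $m_i$ be the sum of $d_n^i$ over these devices. By (10),

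$$m_{t+1}\le r\sqrt N-\tfrac7{24}V_t,\qquad-r\sqrt N\le m_{t'}\le\alpha\,m_{t+1}+W,$$

for some $\alpha\in[0,1]$ with $\alpha\ge1-W$. Since $V_t\le1$, these inequalities give $V_t\le7r\sqrt N+5W$.

Put $V^*=14r\sqrt N$. If $V_t>V^*$, it follows that $V_t\le10W$. Call a good round *small* if $V_t\le V^*$. The last good round has mass at most 1, so (11) shows that the small rounds have total mass $\Pi\ge1$.

**Step 5: imbalance grows between uploads.** Fix $n$ and put $y=1/(24N(k_n+1))$. Consider a round in which $n$ does not upload. By (10):

- if $d_n^t\ge-y$, then $d_n^{t+1}\le d_n^t-3V_t/(8N)$;
- if $d_n^t<-y$, then $d_n^{t+1}<-y$.

Cut the interval after each upload of $n$, producing at most $k_n+1$ pieces. In each piece, the small rounds with $|d_n^t|\le y$ have mass at most $6Ny+V^*$, where $V^*$ accounts for the last of them.

If $(k_n+1)V^*\le1/4$, their total mass is at most $1/2$. In that case

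$$\sum_{\rm small}V_t(d_n^t)^2\ge\Pi y^2/2.$$

The left sides sum over $n$ to at most $\Pi r^2$. Every other device has $(k_n+1)^{-1}<4V^*$. Combining the two cases,

$$\sum_n(k_n+1)^{-2}\le CN^2r^2. \tag{12}$$

**Step 6: every large group must be represented.** Let $t_1$ and $t_2$ be the first and last good rounds. The rounds in $[t_1,t_2)$ have mass at least 134. Unrolling (9) gives

$$u_{t_2}-\alpha u_{t_1}=\sum_nb_nz_n+\text{noise},\qquad0\le\alpha\le e^{-134/5}.$$

Here $b_n\ge0$, and $b_n=0$ if $k_n=0$. Telescoping gives $\sum_nb_n\ge\frac78(1-\alpha)\ge\frac12$.

Divide the identity by $\sum_nb_n$, so that the coefficients sum to 1 and the left side has norm at most 64. Write $b_{\mathcal G}=\sum_{n\in\mathcal G}b_n$. The device and group coordinates give the first inequality below. The noise coordinates and Cauchy–Schwarz give the second:

$$\sum_n\Big(b_n-\frac1N\Big)^2+\sum_{\mathcal G}\Big(b_{\mathcal G}-\frac{|\mathcal G|}N\Big)^2\le16r^2,\qquad\frac{\nu^2}K\sum_{\mathcal G:\,k_{\mathcal G}>0}\frac{b_{\mathcal G}^2}{k_{\mathcal G}}\le64^2. \tag{13}$$

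Call $\mathcal G$ *large* if $|\mathcal G|\ge8rN$; this defines $C_2$. A large group has $b_{\mathcal G}\ge|\mathcal G|/(2N)$, and hence $k_{\mathcal G}\ge1$. Put $\mu=k_{\mathcal G}/|\mathcal G|$.

If $\mu\le1/4$, apply Cauchy–Schwarz to $k_{\mathcal G}$ devices of the group that include all those with $b_n>0$:

$$\sum_{n\in\mathcal G}\Big(b_n-\frac1N\Big)^2\ge\frac{(b_{\mathcal G}-k_{\mathcal G}/N)^2}{k_{\mathcal G}}\ge\frac{|\mathcal G|}{16N^2\mu}.$$

If $\mu>1/4$, Jensen's inequality gives

$$\frac{|\mathcal G|}{\mu(1+\mu)}\le5\sum_{n\in\mathcal G}(k_n+1)^{-2}.$$

Together with (12), (13) and $\zeta r=32$, these bounds yield

$$N^{-2}\sum_{\mathcal G\text{ large}}|\mathcal G|\,\phi(k_{\mathcal G}/|\mathcal G|)\le C.$$

**Step 7: averaging.** Apply Jensen's inequality over the $J$ intervals, and then over the event from Step 1. Conditioning on that event multiplies expected counts by at most 4. Since $\phi(k)\le16\phi(4k)$, undoing the rescaling gives (8). ∎

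It remains to choose one partition that defeats every cheap allocation of uploads. We do this by separating two convex sets.

We first show that

$$\operatorname{conv}\mathcal K(\varepsilon_1)\subset\mathcal K(3\varepsilon_1)\quad\text{for all }\varepsilon_1>0. \tag{14}$$

Let $k=\sum_i\lambda_ik^{(i)}$ be a convex combination, with ignored sets $A_i$. Ignore those $n$ for which $\sum_{i:n\in A_i}\lambda_i>1/2$. There are at most $2N\varepsilon_1/\zeta$ of them. For every other $n$, convexity and $\phi(k/2)\le4\phi(k)$ give $\phi(k_n)\le8\sum_{i:n\notin A_i}\lambda_i\phi(k_n^{(i)})$. Summing over $n$ proves (14).

Take $\varepsilon_1=C\varepsilon$ with $C$ large, and put $\Gamma=\Gamma(3\varepsilon_1)$ and $T_{\max}=J\Gamma/\tau_0$. Let $\mathcal D$ be the set of $k\ge0$ for which the objective in (5) is below $\Gamma$ for some $H\ge\max\{1,\|k\|_\infty\}$. This set is convex, and by (14) it is disjoint from $\operatorname{conv}\mathcal K(\varepsilon_1)$.

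Suppose that a scheduler succeeds on the instance of Lemma 3 in expected time below $J\Gamma$. Then $J\le T\le T_{\max}$. Let $\bar k_n$ be its expected number of uploads from device $n$. Its behavior in a uniformly random round defines a one-round rule for each device, whatever information it uses. Its expected time is therefore at least

$$T\tau_0+T\sum_n\Lambda_n(\bar k_n/T).$$

Taking $H=T/J$ shows that $\bar k/J\in\mathcal D$. If $\mathcal D$ is empty, any partition gives a contradiction.

Otherwise, separation provides $\pi\ne0$ with

$$\beta:=\sup_{k\in\mathcal D}\langle\pi,k\rangle\le\inf_{k\in\mathcal K(\varepsilon_1)}\langle\pi,k\rangle<\infty. \tag{15}$$

We have $\pi\ge0$ because $\mathcal K(\varepsilon_1)$ is closed under increasing coordinates. We have $\beta>0$ because any point of $\mathcal D$ can be mixed slightly with a strictly positive vector of finite cost. Order the devices so that $\pi_1\ge\dots\ge\pi_N$, and let $m_0=C_2N\varepsilon/\zeta$.

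*Case $m_0\le1$.* Use singleton groups and put $k'=\bar k/(2J)$.

*Case $m_0>1$.* Use the groups $\mathcal G_j=\{n\le N:2^j\le n<2^{j+1}\}$. Let $j_0$ be least with $2^{j_0}\ge m_0$. Ignore the groups with $j\le j_0$, which contain fewer than $4m_0$ devices, and give those devices $k_n'=0$. For $j\ge j_0$ and $n\in\mathcal G_{j+1}$, put

$$k_n'=\frac{\bar k_{\mathcal G_j}}{4J|\mathcal G_j|}.$$

Whenever $\mathcal G_{j+1}$ is nonempty, $\mathcal G_j$ is large, is at least half its size, and has no smaller values of $\pi_n$.

In both cases, (8) gives $k'\in\mathcal K(\varepsilon_1)$, while

$$\langle\pi,k'\rangle\le\tfrac12\langle\pi,\bar k/J\rangle\le\beta/2.$$

This contradicts (15). The partition depends only on $\pi$, so a single instance works for all schedulers. ∎

### D. Proof of Theorem 3(b)

Put $\vartheta=\varepsilon'/\zeta\le1/8$.

**Admissibility.** At most $\lceil N/2\rceil$ devices are on duty. Devices with $k_n\ge1$ have weight at most $4H$. Thus $\bar w_t\le12H$ after cancellation, and $V_t\le12c_0/L\le1/L$. A device uploads only when its one-round rule would. Hence the power limits hold, and $H$ rounds take expected time at most $C\Gamma(\varepsilon')$.

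**Cancellation.** Let $Y_t$ be the proposed contribution to $\bar w_t$ of the devices with $k_n<1$, and let $\beta_t=Y_t\mathbf 1\{Y_t>8H\}$. We have $\mathbb E_tY_t\le4$. By (4),

$$\operatorname{Var}_tY_t\le\frac{16H}{N^2}\sum_{n\notin A:\,k_n<1}\frac1{k_n}\le32H\vartheta^2.$$

When $Y_t>8H$, we have $Y_t\le2(Y_t-\mathbb E_tY_t)$. Therefore $\mathbb E_t\beta_t^2\le128H\vartheta^2$ and $\mathbb E_t\beta_t\le16\vartheta^2$.

It follows that $\mathbb E\bar w_t\ge1-\vartheta-16\vartheta^2\ge1/4$. Also $\mathbb E_t\bar w_t\le4$ and $\mathbb E_t\bar w_t^2\le48H$, so Lemma 2 applies.

**Bounding $\Omega$.** Let $o_n^j\in\{0,\pm1\}$ be twice the number of duty rounds of device $n$ before round $j$, minus $j$. Before cancellation, $D_n^j=2\tilde D_n^j+o_n^j$ for $n\notin A$, where $\tilde D_n^j$ is the error of Algorithm 2 over the duty rounds. For $n\in A$, write $D_n^j=o_n^j-(j+o_n^j)$. The vector $\frac1N\sum_nD_n^jz_n$ then has four parts.

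1. *Ledger errors.* Given the split, these are independent and centered. Each partial sum occurs for at most two values of $j$. Lemma 1 and (4) bound their contribution to $\Omega$ by $CH^2\varepsilon'^2$.
2. *Duty pattern.* The $o_n^j$ are exchangeable and $\sum_nz_n=0$, so this part has mean square at most $2\zeta^2/N$. Since $k_n\le H$ and $|A|\le N/2$, (4) gives $\zeta^2/N\le4H^2\varepsilon'^2$.
3. *Ignored devices.* This part has norm at most $2H\zeta|A|/N\le2H\varepsilon'$.
4. *Cancelled uploads.* This part has norm at most $\zeta\sum_{t<j}\beta_t$. By (6), its mean square is at most $CH^2\varepsilon'^2$.

Hence $\Omega\le CH^2\varepsilon'^2$. The noise part of (4) gives $\Sigma\le CH^2\varepsilon'^2$, so $\mathcal B\le C\varepsilon'^2$.

Sum Lemma 2 over the blocks starting before $T=\lceil HL\Delta/\varepsilon'^2\rceil$. This bounds the average squared gradient by $C\varepsilon'^2\le\varepsilon^2/2$, in the stated expected time. By Markov's inequality, a uniformly random iterate has $\|\nabla f\|\le\varepsilon$ with probability at least $1/2$. ∎

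### E. Proof of Theorem 4

We use two standard facts about i.i.d. samples from a continuous law.

- The rank of the $j$th sample among the first $j$ is uniform, and these ranks are independent over $j$ [23].
- The empirical distribution function of $j$ samples has uniform error above $a$ with probability at most $2e^{-2ja^2}$ [24].

Let $\theta_n(p)$ be an upper $p$-quantile of device $n$'s gain, and put $P_n(p)=\min\{P_{\max},\bar P_n/p\}$. For $p\le1/32$,

$$\Lambda_n(32p)\ge p\,\tau\big(\theta_n(8p),P_n(p)\big). \tag{16}$$

Indeed, the gain exceeds $\theta_n(8p)$ with probability $8p$, and any rule uploads with power above $P_n(p)$ with probability at most $p$.

**Choosing the parameters.** Listen for $T_0=\lceil\sqrt{L\Delta}/\varepsilon\rceil$ rounds and compute empirical quantiles $\hat\theta_n$. Solve (5) at accuracy $32\varepsilon'$, within a constant factor, with two changes. Replace $\Lambda_n(p)$ by

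$$\hat\Lambda_n(p)=p\,\tau\big(\hat\theta_n(4p),P_n(p)\big),$$

and restrict to integer $H$ and to $p_n\in[T_0^{-1/4},1/32]$ for retained devices.

**Generating the coins.** Discard these samples and listen for $T_0$ more rounds. Then run Algorithm 3 at accuracy $32\varepsilon'$ with powers $P_n(p_n)$. If the current gain is the $R$th largest of the $j$ gains seen since the discard, set coin 1 to $\mathbf 1\{(R-U)/j\le p_n\}$, where $U$ is an independent uniform variable on $[0,1]$.

Given the first listening period, these coins are exactly independent Bernoulli$(p_n)$ variables. The weights depend on later gains only through them. Admissibility and accuracy thus follow from Appendix D, with the coins in place of the gains in the filtration.

**Running time.** Let $F$ be the event that all the empirical distribution functions involved, each based on at least $T_0$ samples, have error at most $T_0^{-1/4}/2$. A union bound gives $\Pr(F)\to1$.

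On $F$, we have $\theta_n(8p)\le\hat\theta_n(4p)\le\theta_n(2p)$ throughout the permitted range of $p$, and every upload has gain at least $\theta_n(2p_n)$. So $\hat\Lambda_n(p_n)$ bounds the expected airtime per round spent on $F$. By (16), $\hat\Lambda_n(p)\le\Lambda_n(32p)$ there.

Finally, take $(k,A,H)$ nearly optimal for $\Gamma(\varepsilon')$, with $H$ an integer. For large $\Delta$, the triple $(k/32,A,H)$ is feasible for the empirical problem. On $F$, that problem therefore has value at most $C\Gamma(\varepsilon')$. The listening periods cost $2T_0\tau_0\le C(L\Delta/\varepsilon^2)\Gamma(\varepsilon')$, which completes the proof. ∎
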